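# LOCAL MINIMIZING FLOWS FOR THE PLANAR MONGE–KANTOROVICH PROBLEM: GLOBAL EXISTENCE AND CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angenent, Haker, and Tannenbaum proposed to compute the optimal transport map by deforming an arbitrary transport map, through transport maps, until its curl disappears. We prove global existence and convergence to the optimal map for two local flows of this kind in the plane. The cost is quadratic and the densities are smooth and positive. We assume either that the domains are smooth and uniformly convex and the initial differential is symmetric positive definite on the boundary, or that both domains are the same rectangle and the data extend smoothly by reflection. The first flow is driven by the rotation angle of the differential. It converges from every such initial diffeomorphism, at an exponential rate in $L^1$ that depends only on the size of the target and the maximum of its density. It is a steepest descent for the cost when the initial angle lies in $(-\pi,\pi)$, as it does for the Knothe map of a rectangle. The second flow is the second order equation that those authors left for future study. It converges under an explicit bound on the initial curl, which for constant densities is exactly the condition of parabolicity.

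**Key words.** optimal transport, gradient flows, measure preserving diffeomorphisms, Lagrangian mean curvature flow, Knothe map

**AMS subject classifications.** 49Q22, 35K59, 35B40, 53E10

**1. Introduction.** This paper concerns evolution equations that move a transport map toward the optimal one while keeping both marginals fixed. We show that in the plane, under the hypotheses of section 1.2, this can be done by a local equation from initial maps arbitrarily far from the optimum.

Let $\Omega_0,\Omega_1\subset\mathbb R^2$ be bounded convex domains. Let $\mu_0,\mu_1$ be smooth positive densities of equal mass on their closures. A *transport map* is a smooth diffeomorphism $u:\bar\Omega_0\to\bar\Omega_1$ with

$$\mu_1(u)\det Du=\mu_0. \tag{1}$$

Its cost is

$$M(u)=\frac12\int_{\Omega_0}|u(x)-x|^2\mu_0(x)\,dx .$$

A transport map that is the gradient of a convex function is the unique minimizer of $M$ among all measurable maps sending $\mu_0$ to $\mu_1$ [4, 13]. We denote the minimizer by $u^*$.

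Transport maps are much easier to construct than $u^*$. Angenent, Haker, and Tannenbaum [2] therefore started from any one of them and lowered its cost by rearranging $\Omega_0$. They proved short time existence for a nonlocal flow, and global existence for a regularized version whose limits are critical transport plans. They also derived a local flow [2, section 3.6], whose study they postponed. The question behind all of these constructions is whether such a deformation actually arrives at $u^*$.

**1.1. Two local flows.** Let $R_\theta$ be rotation by $\theta$, and put

$$J=R_{\pi/2},\qquad A=Du,\qquad \tau=\operatorname{div}u,\qquad \omega=\operatorname{curl}u=\partial_1u_2-\partial_2u_1 .$$

A velocity field that preserves $\mu_0$ and is tangent to $\partial\Omega_0$ has the form $v=-\mu_0^{-1}J\nabla\psi$, with $\psi$ vanishing on the boundary. The transport equation $\partial_tu+v\cdot\nabla u=0$ then reads

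$$\mu_0\,\partial_tu=AJ\nabla\psi\quad\text{in }\Omega_0,\qquad \psi=0\quad\text{on }\partial\Omega_0, \tag{2}$$

and the cost changes according to

$$\frac{d}{dt}M(u^t)=-\int_{\Omega_0}\psi\,\omega\,dx . \tag{3}$$

Thus steepest descent with respect to a weighted norm $(\int w\psi^2dx)^{1/2}$ is given by $\psi=\omega/w$.

We call (2) with $\psi=\omega$ the **curl flow**. Since $J\nabla\omega=\Delta u-\nabla\operatorname{div}u$, it is the local flow of [2, section 3.6]. The equation is printed there with the opposite sign; we take the sign for which the cost decreases, as was intended.

For the second flow, write the polar decomposition

$$A=R_\theta P,\qquad P=P^{\mathsf T}>0,\qquad\text{so that}\qquad \tau+i\omega=e^{i\theta}\operatorname{tr}P. \tag{4}$$

We call (2) with $\psi=\theta$ the **angle flow**. If $|\theta|<\pi$, it is steepest descent for the positive weight $w=\operatorname{tr}P\,\sin\theta/\theta$.

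**1.2. Main results.** We work in either of two settings.

**(C)** The domains have smooth boundaries of positive curvature. A transport map is *admissible* if $Du$ is symmetric and positive definite at each point of $\partial\Omega_0$.

**(R)** $\Omega_0=\Omega_1$ is a rectangle, and the densities extend to smooth functions on $\mathbb R^2$ invariant under the reflections in its sides. A transport map is *admissible* if it extends to a smooth map of $\mathbb R^2$ commuting with these reflections. This is the symmetry class of [2, section 7.2]. It forces $Du$ to be diagonal and positive on $\partial\Omega_0$.

In both settings we use the continuous branch of $\theta$ that vanishes on $\partial\Omega_0$. Admissibility puts no restriction on the map away from the boundary, where it may stretch and wind arbitrarily. In setting (C), any transport map becomes admissible after a change in a thin boundary collar (Lemma 7.1).

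Fix $\alpha\in(0,1)$, and write $C^{k+\alpha}$ for the parabolic Hölder space $C^{k+\alpha,(k+\alpha)/2}$. A *solution* is a family of admissible maps $u^t$ that satisfies (2), is smooth for $t>0$, and is $C^{2+\alpha}$ up to $t=0$.

Let $r$ be the radius of a disc containing $\Omega_1$, and let $L$ be the perimeter of $\Omega_0$. Define

$$E(u)=\int_{\Omega_0}\Big(\sqrt{\tau^2+\omega^2}-\tau\Big)dx,\qquad \kappa=\frac1{2r^2\max\mu_1}.$$

THEOREM 1.1. *In setting* (C) *or* (R), *let $u^0$ be any admissible map. Then the angle flow has a unique solution starting at $u^0$. It exists for all $t\ge0$ and converges to $u^*$ exponentially fast in every $C^k(\bar\Omega_0)$. With $E_0=E(u^0)$,*

$$E(u^t)\le E_0e^{-\kappa t},\qquad \|u^t-u^*\|_{L^1(\mu_0)}^2\le \frac{4\max\mu_0}{\kappa}\,(E_0+rL)\,E_0\,e^{-\kappa t}. \tag{5}$$

*If $|\theta|<\pi$ initially, then this persists, $dM/dt<0$ unless $u^t=u^*$, and*

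$$M(u^t)-M(u^*)\le 2\kappa^{-1}E_0\,e^{-\kappa t}. \tag{6}$$

The rate $\kappa$ is independent of the initial map, of lower bounds for the densities, and of their derivatives. The $C^k$ estimates may depend on all the data. The condition $|\theta|<\pi$ says that $Du^0$ is nowhere symmetric negative definite, and every solution satisfies it after a finite time. It holds from the start for the initial map used in [2, section 12.1].

COROLLARY 1.2. *In setting* (R), *the angle flow starting at the Knothe map is a steepest descent for $M$ at all times. It converges smoothly to $u^*$, and* (5) *and* (6) *hold.*

THEOREM 1.3. *In setting* (C) *or* (R), *let $u^0$ be admissible, and suppose that*

$$\delta:=\frac{\min\mu_0}{\max\mu_1}-\frac14\max|\operatorname{curl}u^0|^2>0. \tag{7}$$

*Then the curl flow has a unique solution starting at $u^0$. It exists for all $t\geq0$ and converges to $u^*$ exponentially fast in every $C^k(\bar\Omega_0)$. Moreover,*

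$$M(u^t)-M(u^*)\le e^{-\kappa't}\big(M(u^0)-M(u^*)\big),\qquad \kappa'=\frac{8\pi\delta}{rL\max\mu_0}. \tag{8}$$

For constant densities, (7) holds exactly when the symmetric part of $Du^0$ is everywhere positive definite. This is also the condition for the curl flow to be parabolic at $u^0$; see (11) below.

We prove nothing here about the nonlocal flows of [2], other costs, or higher dimensions.

**1.3. Earlier work.** Brenier [5] formulated the expectation that the flows of [2] reach $u^*$ for a large class of data. The convergence problem is recorded as open in [1, 6]. Nguyen and Nguyen [17] proved convergence of the nonlocal flow for small $H^s$ perturbations of the gradient of a uniformly convex function. Jansson and Modin [10] treated the finite-dimensional Gaussian analogue. We know of no earlier convergence theorem for a flow of this type with general densities and large initial data. The parabolic Monge–Ampère flows of [12, 18] are of a different kind: they pass through maps given by potentials, and attain the prescribed target density only in the limit.

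When $\mu_0=\mu_1=1$, the angle flow is mean curvature flow of the Lagrangian graph of $u$. Wang [21] proved long time existence and convergence results for that flow between closed surfaces of equal constant curvature; see also Smoczyk [19], and Lee [15] for a coupling with Ricci flow. For general densities, the angle flow can be viewed as a generalized Lagrangian mean curvature flow in the sense of Behrndt [3]. Our boundary condition is of the type introduced by Evans, Lambert, and Wood [9], who proved short time existence and treated equivariant examples.

The main step below is a gradient bound that is uniform in time, with no curvature or concavity condition on the densities. Its interior part extends the computation in [21] and uses a test function of Pogorelov type. Its boundary part adapts arguments of Delanoë [8] and Urbas [20] to maps that are not gradients. The explicit rates come from separate integral inequalities, proved in section 6.

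**2. Steepest descent.**

**2.1. The first variation.** The field $J\nabla\psi$ is divergence free and tangent to the boundary, so it is orthogonal to gradients. Since $A^{\mathsf T}(u-x)=\nabla(\frac12|u|^2-x\cdot u)+u$, we have

$$\frac{dM}{dt}=\int(u-x)\cdot AJ\nabla\psi\,dx=\int u\cdot J\nabla\psi\,dx=-\int\psi\,\omega\,dx .$$

This is (3).

**2.2. A parabolic system for the map.** We treat both flows at once, with the following notation.

| | $\psi$ | $R$ | $S$ | $m$ |
|---|---|---|---|---|
| angle flow | $\theta$ | $R_\theta$ | $P$ | $1/\operatorname{tr}P$ |
| curl flow | $\omega$ | $I$ | $\frac12(A+A^{\mathsf T})$ | $1$ |

Recall that $A-A^{\mathsf T}=\omega J$, and that the cofactor matrix is $\operatorname{cof}A=J^{\mathsf T}AJ$. Put

$$T=\operatorname{tr}S,\qquad B=\operatorname{cof}S,\qquad |\xi|_B^2=\xi\cdot B\xi,\qquad \rho=\frac{\mu_0(x)}{\mu_1(u(x))}.$$

Derivatives of $\rho$ are always total derivatives, and $B:D^2=B_{ij}\partial_i\partial_j$.

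In the angle flow, a fixed rotation of the target and its density changes $\theta$ by a constant and leaves $S$ and $\rho$ unchanged. In a pointwise computation we may therefore assume $\theta=0$ at the point in question. By (4), at that point

$$R=I,\qquad S=\tfrac12(A+A^{\mathsf T}),\qquad d\psi=m\,d\omega,\qquad dT=d\tau, \tag{9}$$

where $d$ is the space-time differential. For the curl flow, (9) holds everywhere.

LEMMA 2.1. *Every $C^2$ map with $\det A>0$ satisfies*

$$m\,B:D^2u=AJ\nabla\psi+mR\,\nabla\det A. \tag{10}$$

*Proof.* Assume (9). Since $\partial_kA_{ij}=\partial_jA_{ik}=\partial_i\partial_ju_k+J_{ik}\partial_j\omega$,

$$\partial_k\det A=(\operatorname{cof}A)_{ij}\,\partial_kA_{ij}=B:D^2u_k+\big(J^{\mathsf T}(\operatorname{cof}A)\nabla\omega\big)_k .$$

Now use $J^{\mathsf T}\operatorname{cof}A=-AJ$ and multiply by $m$. □

For transport maps $\det A=\rho$. Hence the differential equation in (2) is equivalent to

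$$\frac{\mu_0}{m}\,\partial_tu=B:D^2u-R\nabla\rho . \tag{11}$$

This quasilinear system has scalar principal part. It is parabolic precisely where $S>0$, which for the angle flow is always the case.

**2.3. Evolution of the stream function.**

LEMMA 2.2. *Along either flow,*

$$\frac{\mu_0}{m}\,\partial_t\psi=B:D^2\psi-\nabla\log\mu_0\cdot\operatorname{cof}(R^{\mathsf T}A)\nabla\psi . \tag{12}$$

*Under the hypotheses of Theorem 1.1 or 1.3, $\max|\psi|$ is nonincreasing, $S>0$, and $\det S$ stays between two positive constants. For the curl flow, $\det S\ge\delta$.*

*Proof.* Taking the curl of $\partial_tu=\mu_0^{-1}AJ\nabla\psi$ gives

$$\partial_t\omega=\operatorname{div}\big(\mu_0^{-1}(\operatorname{cof}A)\nabla\psi\big). \tag{13}$$

We have $\partial_i(\operatorname{cof}A)_{ij}=-(J\nabla\omega)_j$. At a point where (9) holds, this vector is orthogonal to $\nabla\psi$, and (12) follows.

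As long as $S>0$, the maximum principle applies to (12) with zero boundary values. For the angle flow, $\det S=\rho$, and the proof is complete. For the curl flow, $\det S=\rho-\omega^2/4$. Initially this is at least $\delta$, and $S>0$ on the boundary, so $S>0$ everywhere. The maximum principle preserves $\det S\ge\delta$, and hence also $S>0$. □

**3. Short time existence.** In setting (R), $u-x$ is periodic. We solve (11) on the corresponding torus, and all statements about the boundary in sections 3, 4, and 5.1 may be ignored.

In setting (C), choose smooth uniformly convex defining functions $h_j$ for the domains, so that $\Omega_j=\{h_j<0\}$. Extend $\mu_1$ smoothly and positively to a neighborhood of $\bar\Omega_1$, and put

$$n_0=\nabla h_0(x),\qquad n_1=(\nabla h_1)(u(x)).$$

We solve (11) with the boundary conditions

$$h_1(u)=0,\qquad \operatorname{curl}u=0\qquad\text{on }\partial\Omega_0. \tag{14}$$

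For an admissible map, $\nabla(h_1\circ u)=A^{\mathsf T}n_1$ is a positive multiple of $n_0$ on the boundary, where $A$ is symmetric and positive definite. Thus

$$An_1=\chi n_0,\qquad\chi>0,\qquad n_0\cdot n_1=\chi^{-1}n_1\cdot An_1>0\qquad\text{on }\partial\Omega_0. \tag{15}$$

LEMMA 3.1. *Let $u\in C^{2+\alpha}$ solve* (11), (14) *in the part of a backward parabolic cylinder lying over $\bar\Omega_0$. Suppose that $A$ stays in a compact set on which $\det A>0$ and $S>0$, and that $n_0\cdot n_1\ge c>0$ on the boundary. Then $u$ is smooth on any smaller cylinder. Its derivatives there are bounded in terms of these data and the $C^{1+\alpha}$ norm of $u$.*

*Proof.* Suppose that $u$ is bounded in $C^{k+\alpha}$, with $k\ge1$. The coefficients of (11) are then bounded in $C^{k-1+\alpha}$. In the interior, the scalar Schauder estimates [14, Chapter IV] bound $u$ in $C^{k+1+\alpha}$.

Near a boundary point, choose coordinates $(h_1,\sigma)$ on the target, and put $w_1=h_1(u)$ and $w_2=\sigma(u)$. Each $w_j$ solves a scalar parabolic equation with coefficients and right-hand side in $C^{k-1+\alpha}$. Since $w_1$ vanishes on the boundary, it is bounded in $C^{k+1+\alpha}$. By the chain rule, $\operatorname{curl}u=0$ takes the form

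$$n_1\cdot\nabla w_2=\beta(u)\cdot\nabla w_1$$

with $\beta$ smooth. This is an oblique derivative condition with coefficients and data in $C^{k+\alpha}$. Hence $w_2$ is also bounded in $C^{k+1+\alpha}$. Induction on $k$ finishes the proof. □

PROPOSITION 3.2. *If $u^0$ is admissible and $S>0$, then either flow has a unique solution for a short time.*

*Proof.* We first solve (11), (14). The associated linear problem is

$$\partial_tw-a:D^2w=F\ \text{ in }\Omega_0,\qquad n_1\cdot w=G_1,\quad\operatorname{curl}w=G_2\ \text{ on }\partial\Omega_0,$$

where $a=mB/\mu_0$ and $n_1$ are evaluated at $u^0$. Freeze the coefficients at a boundary point. Then $n_1\cdot w$ solves a scalar Dirichlet problem. Once it is known, $Jn_1\cdot w$ solves a scalar problem with prescribed derivative in the direction $n_1$, which is oblique by (15). So the complementing condition holds.

By Solonnikov's theorem [14, Chapter VII, section 10], the linear problem defines an isomorphism between $w\in C^{2+\alpha}$ and $(F,G_1,G_2)\in C^\alpha\times C^{2+\alpha}\times C^{1+\alpha}$, all with vanishing initial traces. Its inverse is bounded uniformly on short time intervals.

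Put $\dot u=\mu_0^{-1}AJ\nabla\psi|_{t=0}$, and seek $u=u^0+t\dot u+w$. The errors made by $u^0+t\dot u$ in (11), (14) have vanishing initial traces. This follows from Lemma 2.1, admissibility, and the boundary identity

$$n_1\cdot\dot u=\mu_0^{-1}\chi\,n_0\cdot J\nabla\psi=0.$$

The terms in $w$ omitted from the linear problem are of lower order or carry a factor that vanishes at $t=0$. On bounded sets their Lipschitz constant therefore tends to zero with the length of the time interval. The contraction principle gives a unique $C^{2+\alpha}$ solution. It is smooth for $t>0$ by Lemma 3.1.

Next we verify (1). Let $\eta=\mu_1(u)\det A-\mu_0$. By (10) and (11), $\partial_tu=A\xi$, where

$$\mu_0\xi=J\nabla\psi+mA^{-1}R\,\nabla\big(\eta/\mu_1(u)\big).$$

Any family with $\partial_tu=A\xi$ satisfies $\partial_t(\mu_1(u)\det A)=\operatorname{div}(\mu_1(u)\det A\;\xi)$. Consequently $\partial_t\eta=\operatorname{div}\mathcal F$, with

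$$\mathcal F=(\mu_0+\eta)\xi-J\nabla\psi=\frac{\eta}{\mu_0}J\nabla\psi+\frac{m(\mu_0+\eta)}{\mu_0}A^{-1}R\,\nabla\frac{\eta}{\mu_1(u)} .$$

The field $\xi$ is tangent to the boundary because $h_1(u)=0$ there. The field $J\nabla\psi$ is tangent because $\psi=0$ there. The matrix $A^{-1}R=(R^{\mathsf T}A)^{-1}$ has positive definite symmetric part. It follows that

$$\frac{d}{dt}\int\eta^2=-2\int\nabla\eta\cdot\mathcal F\le-c\int|\nabla\eta|^2+C\int|\eta||\nabla\eta|\le C\int\eta^2 .$$

Since $\eta=0$ initially, $\eta\equiv0$. Thus (1) and (2) hold.

In setting (R), uniqueness shows that $u^t$ commutes with the reflections. In either setting, for small $t$ the map $u^t$ is $C^1$ close to $u^0$ and sends boundary to boundary. It is therefore an admissible diffeomorphism. Finally, every solution of the flow solves (11), (14), which gives uniqueness. □

**4. The gradient bound.** From now on, $u$ is the maximal solution, defined on $[0,t_*)$, under the hypotheses of Theorem 1.1 or 1.3. The positive constants $c,C$, and those implicit in $\lesssim$, depend on the domains, the densities, and $u^0$, but not on time.

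PROPOSITION 4.1. *We have $|Du|\le C$ on $\bar\Omega_0\times[0,t_*)$. In setting* (C), *we also have $n_0\cdot n_1\ge c$ on the boundary.*

**4.1. A linear operator.** By Lemma 2.2, $T\ge c$, and the two eigenvalues of $S$ are comparable to $T$ and $1/T$. The same holds for $B$, and for the matrix

$$ABA^{\mathsf T}=\rho\,RSR^{\mathsf T}. \tag{16}$$

To check (16), note that under (9) the matrix $B$ is $\rho$ times the symmetric part of $A^{-1}$.

Put $Y=|\nabla\psi|_B^2$. We have $|SJ\xi|^2\le T|\xi|_B^2$, and $R^{\mathsf T}A-S$ is bounded. Hence

$$|A|\lesssim T,\qquad |\nabla\psi|+|AJ\nabla\psi|\lesssim\sqrt{TY}. \tag{17}$$

Define

$$\mathcal L=\frac{\mu_0}{m}\partial_t-B:D^2-b\cdot\nabla,\qquad b=\rho R^{\mathsf T}(\nabla\log\mu_1)(u).$$

The bounded drift $b$ is chosen to cancel the large part of

$$-R\nabla\rho=-\rho R\nabla\log\mu_0+\rho RA^{\mathsf T}(\nabla\log\mu_1)(u).$$

Indeed, $RA^{\mathsf T}-AR^{\mathsf T}$ equals $0$ for the angle flow and $-\omega J$ for the curl flow. Therefore (11) gives

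$$|\mathcal Lu|+|\mathcal Lx|\le C. \tag{18}$$

By the chain rule, (16), and the Cauchy–Schwarz inequality, every fixed smooth function $\phi(x,y)$ satisfies

$$|\mathcal L[\phi(x,u)]|\le C_\phi T. \tag{19}$$

Next, $\operatorname{tr}(AB)=\det S\,\operatorname{tr}R$ is bounded. Thus $\operatorname{tr}\big((A-I)B(A-I)^{\mathsf T}\big)\ge T-C$. Since $|u-x|$ is bounded, (18) yields

$$\mathcal L|u-x|^2\le C-2T. \tag{20}$$

Finally, (12) and (17) give $|\mathcal L\psi|\lesssim\sqrt{TY}$. Since $\psi$ is bounded,

$$\mathcal L\psi^2=2\psi\mathcal L\psi-2Y\le CT-Y. \tag{21}$$

**4.2. The interior inequality.**

LEMMA 4.2. $\mathcal L\log T\le C(T+Y)$.

*Proof.* Work at a point where (9) holds. Rotate source and target together so that $S=\operatorname{diag}(\lambda_1,\lambda_2)$ there, with $\lambda_1\ge\lambda_2$. Put

$$p=\nabla A_{11},\qquad q=\nabla A_{22},\qquad X=|p|_B^2=\lambda_2p_1^2+\lambda_1p_2^2,\qquad Z=T+Y.$$

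*Step 1: an identity for $T$.* Taking the divergence of $\partial_tu=\mu_0^{-1}AJ\nabla\psi$ gives

$$\mu_0\partial_t\tau=\nabla\tau\cdot J\nabla\psi+\operatorname{tr}(AJD^2\psi)-\nabla\log\mu_0\cdot AJ\nabla\psi. \tag{22}$$

Apply the Laplacian to $\det A=\rho$, and use $\Delta u=\nabla\tau+J\nabla\omega$. This gives

$$B:D^2\tau=\operatorname{tr}(AJD^2\omega)-2\sum_k\det\partial_kA+\Delta\rho. \tag{23}$$

Here

$$\partial_1A=\begin{pmatrix}p_1&p_2\\p_2+\partial_1\omega&q_1\end{pmatrix},\qquad \partial_2A=\begin{pmatrix}p_2&q_1-\partial_2\omega\\q_1&q_2\end{pmatrix},$$

so that

$$2\sum_k\det\partial_kA=Q-2p_2\partial_1\omega+2q_1\partial_2\omega,\qquad Q=2(p\cdot q-p_2^2-q_1^2). \tag{24}$$

We claim that

$$\frac{\mu_0}{m}\partial_tT-B:D^2T=Q+\zeta_2\partial_1\psi+\zeta_1\partial_2\psi-N-\Delta\rho-\frac1m\nabla\log\mu_0\cdot AJ\nabla\psi, \tag{25}$$

where

$$(\zeta,N)=\begin{cases}(q-p,\ 0)&\text{for the curl flow},\\ (2\lambda_1q-2\lambda_2p,\ TY)&\text{for the angle flow}.\end{cases}$$

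For the curl flow, subtract (23) from (22), and use (24) and $\nabla\tau=p+q$.

For the angle flow, $A=S$ at our point. Differentiating (4) gives

$$\nabla\omega=T\nabla\theta,\qquad D^2T=D^2\tau+T\,\nabla\theta\otimes\nabla\theta,$$

$$D^2\omega=TD^2\theta+\nabla\tau\otimes\nabla\theta+\nabla\theta\otimes\nabla\tau .$$

Subtract (23) from $T$ times (22). The terms in $D^2\theta$ cancel, and those containing $\nabla\tau$ add up to

$$T\nabla\tau\cdot J\nabla\theta-\nabla\tau\cdot AJ\nabla\theta-\nabla\theta\cdot AJ\nabla\tau=2\lambda_1\,\partial_2\tau\,\partial_1\theta-2\lambda_2\,\partial_1\tau\,\partial_2\theta .$$

Adding (24), and passing from $D^2\tau$ to $D^2T$, proves (25).

*Step 2: estimates.* For any vectors $\xi,\xi'$,

$$|\xi|\lesssim\sqrt T\,|\xi|_B,\qquad |\xi_1\xi_2'|\lesssim|\xi|_B|\xi'|_B. \tag{26}$$

Differentiating $\det A=\rho$ once gives

$$e:=\lambda_2p+\lambda_1q=\nabla\rho-\tfrac12\omega\nabla\omega .$$

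The last term vanishes at our point for the angle flow, and equals $-\frac12\psi\nabla\psi$ for the curl flow. By (16), $|\nabla\rho|_B^2\lesssim T$. Hence $|e|_B^2\lesssim Z$ in both cases.

Substituting $q=(e-\lambda_2p)/\lambda_1$ and using (26), we obtain

$$Q\le-\frac{2X}{\lambda_1}+\frac{2p\cdot e}{\lambda_1}\le-\frac{2X}{T}+C\sqrt{XZ},\qquad |\zeta|_B^2\lesssim X+Z .$$

In particular, $|\zeta_2\partial_1\psi+\zeta_1\partial_2\psi|\lesssim\sqrt{XZ}+Z$. Also $\nabla T=\nabla\tau=(1-\lambda_2/\lambda_1)p+e/\lambda_1$, so

$$|\nabla T|_B^2\le\tfrac32X+CZ,\qquad |\nabla T|\lesssim\sqrt{XZ}+Z. \tag{27}$$

By (9) and (17), both $|\nabla\omega|$ and $m^{-1}|AJ\nabla\psi|$ are at most $CT\sqrt{TY}\le CTZ$. Thus

$$|\Delta\rho|\lesssim T^2+|\Delta u|\le T^2+|\nabla\tau|+|\nabla\omega|\lesssim\sqrt{XZ}+TZ .$$

Insert these bounds in (25), and use (27) for the drift term. We find

$$\mathcal LT\le-\frac{2X}{T}+C\sqrt{XZ}+CTZ\le-\frac{3X}{2T}+CTZ .$$

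Since $\mathcal L\log T=T^{-1}\mathcal LT+T^{-2}|\nabla T|_B^2$, the lemma follows from (27). □

**4.3. The boundary estimate.**

LEMMA 4.3. *In setting* (C), *we have $n_0\cdot n_1\ge c$ and $|A|\le C$ on $\partial\Omega_0\times[0,t_*)$.*

*Proof.* Let $H_0=e^{kh_0(x)}-1$ and $H_1=e^{kh_1(u)}-1$. Both are nonpositive and vanish on the boundary. By uniform convexity, (18), and the eigenvalue bounds for $B$ and $ABA^{\mathsf T}$,

$$\mathcal LH_j\le-k(1+H_j)\Big(cT+\frac{ck|n_j|^2}{T}-C|n_j|\Big).$$

Fix $k$ large. Together with (19), this gives

$$-CT\le\mathcal LH_j\le-cT,\qquad j=0,1. \tag{28}$$

At $t=0$, both $-H_0$ and $-H_1$ are comparable to the distance to $\partial\Omega_0$. For large $K$, the functions $H_1-KH_0$ and $H_0-KH_1$ are therefore supersolutions of $\mathcal L$ that are nonnegative on the parabolic boundary. Hence they are nonnegative. Comparing normal derivatives gives $K^{-1}\le\chi\le K$ in (15).

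For obliqueness we follow Urbas [20]. Consider $V=n_0\cdot n_1$ on all of $\bar\Omega_0$. Fix $t_1<t_*$, and let $V_0>0$ be the minimum of $V$ on $\partial\Omega_0\times[0,t_1]$. By (19), (28), and the smoothness of $u^0$, there is a constant $K'$, independent of $t_1$, for which $V-V_0-K'H_0$ is a supersolution and is nonnegative on the parabolic boundary. So this function is nonnegative.

It vanishes at a boundary point where $V=V_0$. Since $n_1$ points out of $\Omega_0$ there,

$$n_1\cdot\nabla V\le K'n_1\cdot\nabla H_0=K'kV_0 .$$

On the other hand, (15) gives

$$n_1\cdot\nabla V=D^2h_0(n_1,n_1)+\chi\,D^2h_1(n_0,n_0)\ge c .$$

Thus $V_0\ge c$.

Finally, $AJA^{\mathsf T}=\rho J$. On the boundary we therefore have

$$An_1=\chi n_0,\qquad A(Jn_0)=\frac\rho\chi\,Jn_1 .$$

Both right-hand sides are bounded. The vectors $n_1$ and $Jn_0$ are bounded and have determinant $V\ge c$. Hence $|A|\le C$. □

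**4.4. Proof of Proposition 4.1.** Let

$$W=\log T+K_1\psi^2+K_2|u-x|^2 .$$

By Lemma 4.2, (20), and (21), we can choose first $K_1$ and then $K_2$ so that $\mathcal LW\le C-T$. Consider the maximum of $W$ up to a time $t_1<t_*$. If it occurs in the interior at a positive time, then $\mathcal LW\ge0$, so $T\le C$ there. Otherwise $T\le C$ at that point by Lemma 4.3 or by the initial data. Since $\psi$ and $u-x$ are bounded, $T\le C$ everywhere. Now apply (17). □

**5. Global existence and convergence.** By Proposition 4.1 and Lemma 2.2, equations (11) and (12) are uniformly parabolic with bounded coefficients. The Krylov–Safonov estimate says that bounded solutions of such a linear equation with zero boundary values are Hölder continuous up to the boundary, uniformly away from the initial time [16, Chapter VII]. This applies to $\psi$.

**5.1. Second derivatives.**

LEMMA 5.1. $|D^2u|\le C$ *on* $\bar\Omega_0\times[0,t_*)$.

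*Proof.* Otherwise there are points $(x_k,t_k)$, with $t_k\to t_*$, such that

$$N_k:=|D^2u(x_k,t_k)|=\max_{\bar\Omega_0\times[0,t_k]}|D^2u|\to\infty .$$

Rescale by

$$U_k(x,t)=N_k\big(u(x_k+x/N_k,\ t_k+t/N_k^2)-u(x_k,t_k)\big),\qquad t\le0 .$$

These maps solve (11), (14) for the dilated domains and densities, whose local smooth bounds are uniform in $k$. The quantities $DU_k$, $D^2U_k$, and $\partial_tU_k$ are uniformly bounded. Hence $U_k$ is locally bounded in $C^{1+\alpha}$, and Lemma 3.1 bounds all its derivatives locally.

A subsequence of $U_k(\cdot,0)$ therefore converges smoothly on compact sets to a map $U$, defined on the plane or on a closed half-plane, with $|D^2U(0)|=1$. The determinant of $DU$ is constant. So is the function $\psi$ associated with $U$, by the Hölder estimate.

In the case of the plane, consider $R_{-\theta}U$ for the angle flow, and $U-\frac12\omega Jx$ for the curl flow. This map is the gradient of a function $\varphi$ with $D^2\varphi=S>0$ and $\det D^2\varphi$ constant. Jörgens's theorem [11] states that a convex $C^2$ function on $\mathbb R^2$ with constant positive Hessian determinant is quadratic. So $U$ is affine, a contradiction.

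In the case of a half-plane, $\psi=0$, so $U=\nabla\varphi$ with $\varphi$ as above. In the limit, the condition $h_1(u)=0$ says that $n_1\cdot\nabla\varphi$ is constant on the boundary line. Here $n_1$ is a constant vector, transversal to that line by Proposition 4.1.

After subtracting a linear function and making an affine change of variables, the half-plane is $\{x_1\ge0\}$ and $\partial_1\varphi=0$ on its boundary. The even extension of $\varphi$ is then $C^2$ and convex, with constant positive Hessian determinant. Jörgens's theorem again gives a contradiction. □

**5.2. The limit.** Lemmas 3.1 and 5.1 bound all derivatives of $u$, uniformly away from $t=0$. Suppose that $t_*$ were finite. Then $u$ and the tangential velocity field $v$ would extend smoothly to $t=t_*$. The map $u^{t_*}$, being obtained from an earlier one by the flow of $v$, would be a diffeomorphism. It would be admissible with $S>0$, and Proposition 3.2 would continue the solution. Thus $t_*=\infty$.

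Write (12) as $\partial_t\psi=\mathcal D\psi$, where $\mathcal D$ is uniformly elliptic, has bounded coefficients, and has no zeroth order term. For $k$ and then $K$ large, the function $\phi=K-e^{kx_1}$ satisfies $\phi\ge1$ and $\mathcal D\phi\le-c\phi$ on $\Omega_0$. Comparison with $\pm Ce^{-ct}\phi$ gives

$$|\psi|\le Ce^{-ct}.$$

By interpolation, every spatial derivative of $\psi$ decays exponentially. By (2), the same holds for $\partial_tu$.

So $u^t$ converges exponentially in every $C^k$. The limit sends $\mu_0$ to $\mu_1$ and has $\psi=0$ and $S>0$. Its differential is thus symmetric and positive definite. As $\Omega_0$ is convex, the limit is the gradient of a convex function, and hence equals $u^*$.

This proves the existence, uniqueness, and smooth convergence in Theorems 1.1 and 1.3.

**6. Energy bounds.** It remains to prove the explicit estimates. All integrals in this section are over $\Omega_0$ with respect to $dx$, unless indicated otherwise. Choose $y_0$ with $|y-y_0|\le r$ on $\Omega_1$. If $\nu$ is the outer unit normal, then

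$$\int\tau=\int_{\partial\Omega_0}(u-y_0)\cdot\nu\le rL. \tag{29}$$

**6.1. The angle flow.** Here $T=R:A$, so

$$E=\int(R-I):Du=\int(1-\cos\theta)\,T.$$

LEMMA 6.1. *Along the angle flow,*

$$-\frac{dE}{dt}=\int\frac{Y}{\mu_0}\ge\kappa E .$$

*Proof.* We have $dR_\theta/d\theta=RJ$ and $RJ:A=\operatorname{tr}(J^{\mathsf T}P)=0$. Also $R=I$ on the boundary. Therefore

$$\frac{dE}{dt}=\int(R-I):D\partial_tu=-\int\partial_tu\cdot RJ\nabla\theta=-\int\frac{J\nabla\theta\cdot PJ\nabla\theta}{\mu_0}=-\int\frac Y{\mu_0}.$$

For the inequality, put $\Phi(\theta)=(1-\cos\theta)R_\theta$. Its derivative

$$\Phi'(\theta)=R_\theta\big(\sin\theta\,I+(1-\cos\theta)J\big)$$

has operator norm $\sqrt{2(1-\cos\theta)}$. Since $\Phi(\theta)$ vanishes on the boundary,

$$E=\int\Phi(\theta):Du=-\int(u-y_0)\cdot\Phi'(\theta)\nabla\theta\le r\sqrt{2E}\,\Big(\int\frac{|\nabla\theta|^2}{T}\Big)^{1/2}.$$

The smaller eigenvalue of $B$ is at least $\rho/T$. Thus $|\nabla\theta|^2/T\le Y/\rho=\mu_1(u)\,Y/\mu_0$, and

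$$E\le2r^2\max\mu_1\int\frac Y{\mu_0}.\qquad\square$$

The first estimate in (5) follows at once.

For the second, note that $\mu_0|\partial_tu|=|PJ\nabla\theta|\le\sqrt{TY}$, and that $\int T\le E_0+rL$ by (29). Hence

$$\|\partial_tu\|_{L^1(\mu_0)}\le\big(\max\mu_0\,(E_0+rL)\big)^{1/2}\sqrt{-E'} .$$

While $E>0$, Lemma 6.1 gives $\sqrt{-E'}\le-E'/\sqrt{\kappa E}$. If $E$ reaches zero, the solution is stationary from then on. In either case,

$$\int_t^\infty\sqrt{-E'}\,ds\le2\sqrt{E(u^t)/\kappa}.$$

This proves (5).

Suppose now that $|\theta|<\pi$ initially. This persists by Lemma 2.2. By (3),

$$-\frac{dM}{dt}=\int T\,\theta\sin\theta,$$

which is positive unless $\theta\equiv0$, that is, unless $u^t=u^*$. On $[-\pi,\pi]$ we have $\theta\sin\theta\le2(1-\cos\theta)$. Hence $-dM/dt\le2E$, and integration from $t$ to $\infty$ gives (6). Theorem 1.1 is proved.

**6.2. The curl flow.** Here $T=\tau$. By (13),

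$$\frac d{dt}\int\omega^2=-2\int\frac Y{\mu_0}.$$

Since $\det S\ge\delta$, we have $|\nabla\omega|^2\le TY/\delta$. The isoperimetric Sobolev inequality for functions vanishing on the boundary, together with (29), gives

$$4\pi\int\omega^2\le\Big(\int|\nabla\omega|\Big)^2\le\frac{rL\max\mu_0}{\delta}\int\frac Y{\mu_0}.$$

Thus $\frac d{dt}\int\omega^2\le-\kappa'\int\omega^2$. By (3),

$$M(u^t)-M(u^*)=\int_t^\infty\!\!\int\omega^2\,dx\,ds\le\frac1{\kappa'}\int\omega(\cdot,t)^2=-\frac1{\kappa'}\frac{dM}{dt}.$$

This implies (8) and completes the proof of Theorem 1.3.

**7. Initial maps.** We finish by showing that admissible maps can be constructed without knowing $u^*$.

**7.1. Uniformly convex domains.** The method of Dacorogna and Moser [7] produces transport maps. The following lemma adjusts them at the boundary.

LEMMA 7.1. *In setting* (C), *let $u$ be any transport map. There is a $\mu_0$ preserving isotopy of $\bar\Omega_0$, starting at the identity and supported in an arbitrarily thin collar of the boundary, whose final map $s$ makes $u\circ s$ admissible.*

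*Proof.* Let $\sigma:\partial\Omega_0\to\partial\Omega_1$ match points with equal outer unit normals. The circle diffeomorphism $u^{-1}\circ\sigma$ preserves orientation, so it is the time one map of a time dependent tangent field on $\partial\Omega_0$. This field is the boundary value of $\mu_0^{-1}J\nabla(h_0\phi^t)$ for suitable functions $\phi^t$ supported in the collar. After composing $u$ with the resulting flow, we may assume $u=\sigma$ on the boundary. In the frame given by the tangent and the normal, $Du$ is then upper triangular with positive diagonal.

Next consider the field $\mu_0^{-1}J\nabla(h_0^2\phi)$. It vanishes on the boundary, where its time one map has differential

$$I+2\mu_0^{-1}\phi\,Jn_0\otimes n_0.$$

This is an arbitrary tangential shear. Choose $\phi$, supported in the collar, so that the shear cancels the off-diagonal entry of $Du$. □

**7.2. Rectangles.** Let $\bar\Omega_0=\bar\Omega_1=[0,\ell_1]\times[0,\ell_2]$. The Knothe map $u^0=(a(x_1),b(x_1,x_2))$ is defined by

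$$\int_0^{a(x_1)}\!\!\int_0^{\ell_2}\mu_1(s,z)\,dz\,ds=\int_0^{x_1}\!\!\int_0^{\ell_2}\mu_0(s,z)\,dz\,ds,$$

$$a'(x_1)\int_0^{b(x_1,x_2)}\mu_1(a(x_1),z)\,dz=\int_0^{x_2}\mu_0(x_1,z)\,dz .$$

*Proof of Corollary 1.2.* With the extended densities of setting (R), these formulas define a smooth map on all of $\mathbb R^2$ that commutes with the reflections. It has $a'>0$ and $\partial_2b>0$, and it satisfies (1). Hence it is admissible.

Its divergence $a'+\partial_2b$ is positive. Therefore $|\theta|<\pi/2$, and $E_0\le\int|\partial_1b|\,dx$. All the conclusions of Theorem 1.1 apply. □

## REFERENCES

[1] F. Abedin and J. Kitagawa, *A perturbative approach to the parabolic optimal transport problem for non-MTW costs*, arXiv:2108.01253.

[2] S. Angenent, S. Haker, and A. Tannenbaum, *Minimizing flows for the Monge–Kantorovich problem*, SIAM J. Math. Anal., 35 (2003), pp. 61–97.

[3] T. Behrndt, *Generalized Lagrangian mean curvature flow in Kähler manifolds that are almost Einstein*, in Complex and Differential Geometry, Springer Proc. Math. 8, Springer, 2011, pp. 65–79.

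[4] Y. Brenier, *Polar factorization and monotone rearrangement of vector-valued functions*, Comm. Pure Appl. Math., 44 (1991), pp. 375–417.

[5] Y. Brenier, *Optimal transport, convection, magnetic relaxation and generalized Boussinesq equations*, J. Nonlinear Sci., 19 (2009), pp. 547–570.

[6] C. Cancès, D. Matthes, I. Medina, and B. Schmitzer, *Continuum of coupled Wasserstein gradient flows*, arXiv:2411.13969.

[7] B. Dacorogna and J. Moser, *On a partial differential equation involving the Jacobian determinant*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 7 (1990), pp. 1–26.

[8] P. Delanoë, *Classical solvability in dimension two of the second boundary-value problem associated with the Monge–Ampère operator*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 8 (1991), pp. 443–457.

[9] C. G. Evans, B. Lambert, and A. Wood, *Lagrangian mean curvature flow with boundary*, arXiv:1911.04977.

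[10] E. Jansson and K. Modin, *Convergence of the vertical gradient flow for the Gaussian Monge problem*, arXiv:2305.19788.

[11] K. Jörgens, *Über die Lösungen der Differentialgleichung $rt-s^2=1$*, Math. Ann., 127 (1954), pp. 130–134.

[12] J. Kitagawa, *A parabolic flow toward solutions of the optimal transportation problem on domains with boundary*, J. Reine Angew. Math., 672 (2012), pp. 127–160.

[13] M. Knott and C. S. Smith, *On the optimal mapping of distributions*, J. Optim. Theory Appl., 43 (1984), pp. 39–49.

[14] O. A. Ladyženskaja, V. A. Solonnikov, and N. N. Ural'ceva, *Linear and Quasi-linear Equations of Parabolic Type*, AMS, Providence, RI, 1968.

[15] P.-H. Lee, *Deforming area-preserving maps between surfaces by mean curvature flow coupled with Ricci flow*, arXiv:2609.19724.

[16] G. M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific, 1996.

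[17] H. Q. Nguyen and T. T. Nguyen, *On global stability of optimal rearrangement maps*, arXiv:1901.02964.

[18] O. C. Schnürer and K. Smoczyk, *Neumann and second boundary value problems for Hessian and Gauß curvature flows*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 20 (2003), pp. 1043–1073.

[19] K. Smoczyk, *Angle theorems for the Lagrangian mean curvature flow*, Math. Z., 240 (2002), pp. 849–883.

[20] J. Urbas, *On the second boundary value problem for equations of Monge–Ampère type*, J. Reine Angew. Math., 487 (1997), pp. 115–124.

[21] M.-T. Wang, *Deforming area preserving diffeomorphism of surfaces by mean curvature flow*, Math. Res. Lett., 8 (2001), pp. 651–661.
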